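\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\hf}{\frac12}

\begin{document}

\title{A short proof of uniform observability for an order-reduced cantilevered Mead--Marcus beam under the large shear condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of \"Ozer and Aydin states that an order-reduced Finite Difference model of a clamped-free three-layer Mead--Marcus beam is observable from the tip velocity in any time $T>6$, uniformly in the mesh size. It assumes a large shear condition on the material constants and a matrix form of the discrete shear equation. We give a short, self-contained proof under these assumptions, for arbitrary initial data and with $T>4$. One multiplier is used instead of two. The shear is bounded by the discrete maximum principle, and the entire coupling is absorbed by a positive bending term that the earlier proof discards. The discrete energy is in general not exactly conserved. The same multiplier estimate is used to show that it varies by a factor of at most two over all time, which suffices.
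\end{abstract}

\section{Introduction}

A three-layer sandwich beam has two stiff faces bonded to a soft core that deforms in shear. In the Mead--Marcus theory \cite{MM}, its motion is described by the transverse displacement $z(x,t)$ and the shear angle $\phi(x,t)$ of the core. For a cantilever of unit length, the equations are
\begin{equation}\label{pde}
\begin{cases}
\ddot z+z''''-B\phi'=0,\qquad -C\phi''+P\phi=-Bz''', & (x,t)\in(0,1)\times\R^+,\\
z=z'=\phi=0 & \text{at } x=0,\\
z''=z'''-B\phi=\phi'=0 & \text{at } x=1,
\end{cases}
\end{equation}
where $B,C,P>0$ are material constants. The sensor measures the tip velocity $\dot z(1,t)$.

Observability can be lost under discretization. For standard Finite Differences, the observability constant blows up as the mesh size $h$ tends to zero, both for waves \cite{IZ} and for beams \cite{LZ}, unless the high frequencies are filtered out. The order-reduction schemes of Liu and Guo \cite{LG1,LG2} avoid filtering by averaging over neighboring nodes. More recent work treats the fully clamped Euler--Bernoulli beam \cite{AHO} and a general class of schemes for the wave equation \cite{A}.

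The order-reduced model of \eqref{pde} is due to \"Ozer and Aydin \cite{OA}. Their main result, \cite[Theorem 5.1]{OA}, is the inequality
\begin{equation}\label{OAineq}
\int_0^T \dot z_{N+1}^2\,dt\ \ge\ (T-6)E_h(t),\qquad T>6,
\end{equation}
between the discrete tip velocity and the discrete energy, under the shear relation \eqref{shear} and the large shear condition \eqref{large} below. Their proof, the only one we know of, combines discrete versions of the multipliers $xz'$ and $z$. It expands each coupling term in an auxiliary variable, sums the resulting expressions by parts, and ends with a case distinction on the sign of a boundary term.

Here \eqref{OAineq} is proved under the same two assumptions, with $4$ in place of $6$ (Theorem \ref{main}). The coupling terms are never expanded. The multiplier $xz'$ produces the bending energy plus an extra square $d^2$. The maximum principle gives $B|\phi_j|\le\frac25 d$, and with this bound $d^2$ absorbs the whole coupling (Lemma \ref{mult}).

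If $E_h$ were constant, the proof would end there. However, the conservation argument in \cite{OA} omits a boundary term (Remark \ref{defect}). Section \ref{sec-energy} supplies a substitute that is valid for all time. No result of \cite{OA} is used, and the only tools are summation by parts and elementary linear algebra.

The multiplier itself is classical, see \cite{K} and, for discrete versions, \cite{IZ,LG2}. The auxiliary variable $\vec k$ and the identities \eqref{massid} and \eqref{bendid} for the uncoupled terms appear in \cite{OA}, which follows the single-beam analysis of Liu and Guo.

\section{The Order-reduced Model and its Variational Form}

Let $N\ge1$, $h=\frac1{N+1}$ and $x_j=jh$. All grid functions are real. Averages and differences are denoted by
\[
u_{j+\hf}=\frac{u_{j+1}+u_j}{2},\qquad
\delta_xu_{j+\hf}=\frac{u_{j+1}-u_j}{h},\qquad
\delta_x^2u_j=\frac{u_{j+1}-2u_j+u_{j-1}}{h^2},
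\]
and $\delta_x^3=\delta_x\delta_x^2$, $\delta_x^4=\delta_x^2\delta_x^2$. The bending equation, the tip equation and the boundary conditions of the model in \cite{OA} are
\begin{equation}\label{scheme}
\begin{cases}
\hf\big(\ddot z_{j+\hf}+\ddot z_{j-\hf}\big)+\delta_x^4z_j-\frac{B}{2h}(\phi_{j+1}-\phi_{j-1})=0, \qquad j=1,\dots,N,\\[3pt]
\frac h2\ddot z_{N+\hf}-\delta_x^3z_{N+\hf}+B\phi_N=0,\\[3pt]
z_{-1}=z_0=0,\quad z_{N+2}=2z_{N+1}-z_N,\quad \phi_0=0,\quad \phi_{N+1}=\phi_N.
\end{cases}
\end{equation}
Put $y_j=z_{j+1}-z_{j-1}$, and let an arrow denote the vector with entries $j=1,\dots,N$. The shear is given by
\begin{equation}\label{shear}
\vec\phi=\frac{B}{2Ph}\bm A_h\vec k,\qquad \vec y=\alpha\bm A_h\vec k+\vec k,\qquad \alpha:=\frac CP-\frac{h^2}{4},
\end{equation}
where $(\bm A_h\vec k)_j=-\delta_x^2k_j$ with $k_0=0$ and $k_{N+1}=k_N$. The large shear condition, assumed throughout, is
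\begin{equation}\label{large}
\alpha\ \ge\ \frac52\,\frac{B^2}{P}.
\end{equation}
The matrix $\bm A_h$ is symmetric, and $\vec k\cdot\bm A_h\vec k=\sum_{j=0}^{N-1}(\delta_xk_{j+\hf})^2\ge0$. Since $\alpha>0$, \eqref{shear} determines $\vec k$ and $\vec\phi$ as linear functions of $z$. The discrete energy is
\begin{equation}\label{energy}
E_h(t)=\frac h2\sum_{j=0}^N\dot z_{j+\hf}^2+\frac h2\sum_{j=0}^N(\delta_x^2z_j)^2+\frac B4\sum_{j=1}^N\phi_jy_j .
\end{equation}

\begin{remark}\label{hyp}
The hypotheses of \cite[Theorem 5.1]{OA} are \eqref{scheme}--\eqref{large} together with the nodal shear equation
\begin{equation}\label{nodal}
-C\delta_x^2\phi_j+\tfrac P2\big(\phi_{j+\hf}+\phi_{j-\hf}\big)+\tfrac{B}{2h}\delta_x^2y_j=0,\qquad j=1,\dots,N.
\end{equation}
Relation \eqref{shear} is the matrix form of \eqref{nodal}, in which $y_0$ and $y_{N+1}$ are replaced by $0$ and $y_N$. For $N\ge2$, imposing both forms adds the constraints $z_1\equiv0$ and $\delta_x^2z_N\equiv0$, which are assumed in \cite[Section 3]{OA}. We use only \eqref{shear}. Our solutions therefore include all those covered by that theorem, and their initial data are unrestricted.
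\end{remark}

Let $V$ be the $(N+1)$-dimensional space of vectors $(z_{-1},\dots,z_{N+2})$ with $z_{-1}=z_0=0$ and $z_{N+2}=2z_{N+1}-z_N$. For $z,\zeta\in V$, with $\phi$ always the shear of the first argument, define
\begin{align*}
m(z,\zeta)&=h\sum_{j=0}^Nz_{j+\hf}\zeta_{j+\hf}, &
a(z,\zeta)&=h\sum_{j=0}^N\delta_x^2z_j\,\delta_x^2\zeta_j+b(z,\zeta),\\
b(z,\zeta)&=\frac B2\sum_{j=1}^N\phi_j(\zeta_{j+1}-\zeta_{j-1}), &
r(z,\zeta)&=\frac B2\phi_N(\zeta_{N+1}-\zeta_N).
\end{align*}
If $\vec k$ and $\vec k'$ correspond to $z$ and $\zeta$, then $b(z,\zeta)=\frac{B^2}{4Ph}\bm A_h\vec k\cdot(\alpha\bm A_h\vec k'+\vec k')$, so $b$ is symmetric and nonnegative. As $z_{-1}=z_0=0$, both $m$ and $a$ are inner products on $V$. In terms of their norms,
\[
E_h=\tfrac12\|\dot z\|_m^2+\tfrac12\|z\|_a^2 .
\]

\begin{lemma}\label{weaklemma}
The system \eqref{scheme}--\eqref{shear} is equivalent to
\begin{equation}\label{weak}
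m(\ddot z,\zeta)+a(z,\zeta)+r(z,\zeta)=0\qquad\text{for all }\zeta\in V.
\end{equation}
In particular, it has a unique global solution for any $z(0),\dot z(0)\in V$.
\end{lemma}

\begin{proof}
Multiply the $j$th bending equation by $h\zeta_j$ and the tip equation by $\zeta_{N+1}$, and add. Since $\zeta_0=0$ and $\phi_{N+\hf}=\phi_N$, summation by parts gives
\[
m(\ddot z,\zeta)-\sum_{j=0}^N\delta_x^3z_{j+\hf}(\zeta_{j+1}-\zeta_j)+B\sum_{j=0}^N\phi_{j+\hf}(\zeta_{j+1}-\zeta_j)=0.
\]
The second term, with its sign, equals $h\sum_{j=0}^N\delta_x^2z_j\,\delta_x^2\zeta_j$, because $\delta_x^2z_{N+1}=\delta_x\zeta_{-\hf}=0$. Collecting the coefficient of each $\phi_j$ shows that the third term is $b(z,\zeta)+r(z,\zeta)$. The converse holds because $\zeta_1,\dots,\zeta_{N+1}$ are arbitrary.
\end{proof}

\begin{remark}\label{defect}
Taking $\zeta=\dot z$ gives $\dot E_h=-\frac B2\phi_N(\dot z_{N+1}-\dot z_N)$, which is nonzero for general data. This term is missing from \cite[Lemma 4.3]{OA}, where $\dot z_{N+2}$ is replaced by $\dot z_{N+1}$ in the last line of the computation of $I_3$. For this reason we do not use conservation of $E_h$.
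\end{remark}

\section{Absorption of the Shear by One Discrete Multiplier}

For $z\in V$, introduce the curvature $\kappa_j=\delta_x^2z_j$ and the centered slope $w_j=\frac{y_j}{2h}$ for $0\le j\le N+1$, and set $\kappa_{-1}=w_{-1}=0$. Then $\kappa_{N+1}=0$ and
\begin{equation}\label{wk}
w_{j+1}-w_j=h\kappa_{j+\hf},\qquad -1\le j\le N.
\end{equation}
Define $d\ge0$ by
\begin{equation}\label{d}
d^2:=h\sum_{j=-1}^N\kappa_{j+\hf}^2=\frac h2\sum_{j=0}^N\kappa_j^2+\frac h2\sum_{j=0}^N\kappa_j\kappa_{j+1}.
\end{equation}
Since $\delta_xz_{j+\hf}=h\sum_{i=0}^j\kappa_i$ and $(N+1)h=1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{easy}
d\le\|z\|_a,\qquad |\delta_xz_{j+\hf}|\le\|z\|_a\quad(-1\le j\le N+1).
\end{equation}
The next lemma is the only estimate of the shear that is needed.

\begin{lemma}\label{maxp}
For $z\in V$ and $0\le j\le N$, we have $|w_j|\le d$ and $B|\phi_j|\le\frac25d$.
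\end{lemma}

\begin{proof}
Let $\mathcal I$ be the smallest interval containing $w_{-1}=0,w_0,\dots,w_N$. By \eqref{wk}, its length is at most $h\sum_{j=-1}^{N-1}|\kappa_{j+\hf}|\le d$. This proves the first bound.

If $k_0,\dots,k_N$ have a positive maximum at $j$, then $j\ge1$ and $(\bm A_h\vec k)_j\ge0$, so $k_j\le y_j$ by \eqref{shear}. Likewise $k_j\ge y_j$ at a negative minimum. Hence every $\frac{k_j}{2h}$ lies in $\mathcal I$. For $1\le j\le N$, \eqref{shear} and \eqref{large} now give
\[
B|\phi_j|=\frac{B^2}{P\alpha}\Big|w_j-\frac{k_j}{2h}\Big|\le\frac25d.\qedhere
\]
\end{proof}

The discrete version of $xz'$ is the element $\Lambda z\in V$ defined by
\[
(\Lambda z)_j=x_jw_j=j\big(z_{j+\hf}-z_{j-\hf}\big),\qquad 0\le j\le N+1.
\]
Each $w_j$ is an average of two values of $\delta_xz$, so \eqref{easy} implies
\begin{equation}\label{Lbound}
\|\Lambda z\|_m\le\|z\|_a .
\end{equation}

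\begin{lemma}\label{mult}
Every $z\in V$ satisfies
\begin{gather}
m(z,\Lambda z)+\tfrac12\|z\|_m^2=\tfrac12z_{N+\hf}z_{N+\frac32}\le\tfrac12z_{N+1}^2,\label{massid}\\
a(z,\Lambda z)-|r(z,\Lambda z)|\ge\tfrac12\|z\|_a^2.\label{stiff}
\end{gather}
\end{lemma}

\begin{proof}
By the definition of $\Lambda$,
\begin{equation}\label{skew}
(\Lambda z)_{j+\hf}+\tfrac12z_{j+\hf}=\tfrac12\big[(j+1)z_{j+\frac32}-jz_{j-\hf}\big],\qquad 0\le j\le N.
\end{equation}
Multiply by $hz_{j+\hf}$ and sum. The right side telescopes, which gives the equality in \eqref{massid}. The inequality follows from $z_{N+\hf}+z_{N+\frac32}=2z_{N+1}$.

Next, \eqref{wk} gives, for $0\le j\le N$,
\[
\delta_x(\Lambda z)_{j+\hf}=w_j+x_{j+1}\kappa_{j+\hf},\qquad
\delta_x^2(\Lambda z)_j=\kappa_j+\tfrac12\big[(j+1)\kappa_{j+1}-(j-1)\kappa_{j-1}\big].
\]
Using the second formula, a shift of the index with $\kappa_{-1}=\kappa_{N+1}=0$, and \eqref{d}, we obtain
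\begin{equation}\label{bendid}
h\sum_{j=0}^N\kappa_j\,\delta_x^2(\Lambda z)_j
=h\sum_{j=0}^N\kappa_j^2+\frac h2\sum_{j=0}^N\kappa_j\kappa_{j+1}
=\frac h2\sum_{j=0}^N\kappa_j^2+d^2 .
\end{equation}
The first formula and Lemma \ref{maxp} give $h\sum_{j=0}^N|\delta_x(\Lambda z)_{j+\hf}|\le2d$. Inserting $B|\phi_j|\le\frac25d$ in the definitions of $b$ and $r$, we find
\begin{gather*}
|b(z,\Lambda z)|+|r(z,\Lambda z)|\le\frac25d\cdot h\sum_{j=0}^N|\delta_x(\Lambda z)_{j+\hf}|\le\frac45d^2,\\
\frac12b(z,z)=\frac{Bh}{2}\sum_{j=1}^N\phi_jw_j\le\frac15d^2 .
\end{gather*}
Thus $a(z,\Lambda z)-|r(z,\Lambda z)|\ge\frac h2\sum_{j=0}^N\kappa_j^2+\frac15d^2\ge\frac12\|z\|_a^2$.
\end{proof}

\section{Near Conservation of the Discretized Energy}\label{sec-energy}

This section deals with the term $r$, which has rank one and size $O(h)$. The multiplier estimate separates the eigenvalues of the symmetric part by a relative distance of order $h$, and this is enough to symmetrize the system. Both underlying ideas are familiar. Combining two modes to cancel a scalar observation is the mechanism behind the negative results in \cite{IZ}. Removing a perturbation by dividing by eigenvalue differences is a finite-dimensional form of Friedrichs' method \cite{F}.

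Choose an $a$-orthonormal basis $e_1,\dots,e_{N+1}$ of $V$ with $a(e_i,\cdot)=\mu_i\,m(e_i,\cdot)$ and $\mu_i>0$. Put $K=\frac5{8h}$.

\begin{lemma}\label{gap}
If $i\ne l$, then $\max(\mu_i,\mu_l)\le K|\mu_i-\mu_l|$.
\end{lemma}

\begin{proof}
Let $\mu_i\le\mu_l$. Choose $z=\xi e_i+\eta e_l$ with $\|z\|_m=1$ and $z_{N+\frac32}=0$, and set $\zeta=\Lambda z+\frac12z$. By Lemma \ref{mult}, $m(z,\zeta)=0$ and $a(z,\zeta)\ge\|z\|_a^2\ge\mu_i$. By \eqref{skew}, the vector $(\zeta_{j+\hf})_{j=0}^N$ is the image of $(z_{j+\hf})_{j=0}^N$ under a skew-symmetric matrix with absolute row sums at most $N-\frac12$. Hence $\|\zeta\|_m\le N-\frac12$. Since $\|\eta e_l-\xi e_i\|_m=1$,
\[
\mu_i\le a(z,\zeta)-\frac{\mu_i+\mu_l}{2}m(z,\zeta)=\frac{\mu_l-\mu_i}{2}\,m(\eta e_l-\xi e_i,\zeta)\le\Big(\frac N2-\frac14\Big)(\mu_l-\mu_i).
\]
Add $\mu_l-\mu_i$ to both ends and use $\frac N2+\frac34\le\frac58(N+1)=K$.
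\end{proof}

\begin{lemma}\label{near}
Every solution of \eqref{scheme}--\eqref{shear} satisfies $E_h(t)\le2E_h(s)$ for all $s,t\ge0$.
\end{lemma}

\begin{proof}
Write $z=\sum_iq_ie_i$ and $G=\operatorname{diag}(1/\mu_i)$. Define $f,g\in\R^{N+1}$ by requiring $f\cdot q=\frac h2\delta_xz_{N+\hf}$ and $g\cdot q=B\phi_N$ for all $z\in V$. Then \eqref{weak} and \eqref{energy} become
\begin{equation}\label{modal}
G\ddot q+(I+fg^T)q=0,\qquad 2E_h=|G^{1/2}\dot q|^2+|q|^2 .
\end{equation}
By \eqref{easy} and Lemma \ref{maxp}, $|f|\le\frac h2$ and $|g|\le\frac25$. Hence $2K|f||g|\le\frac14$.

For $u\in\R^{N+1}$, let $X=X(u)$ be the matrix with zero diagonal and
\[
X_{il}=\frac{\mu_l(u_ig_l-u_lg_i)}{\mu_i-\mu_l},\qquad i\ne l.
\]
The matrices $S=G^{-1/2}XG^{1/2}$ and $Y=X+ug^T$ are symmetric, since for $i\ne l$
\[
S_{il}=\frac{\sqrt{\mu_i\mu_l}\,(u_ig_l-u_lg_i)}{\mu_i-\mu_l},\qquad
Y_{il}=\frac{\mu_iu_ig_l-\mu_lu_lg_i}{\mu_i-\mu_l}.
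\]
By Lemma \ref{gap} and $K\ge1$, the $(i,l)$ entries of $X$, $S$ and $Y$ are bounded in absolute value by $K(|u_ig_l|+|u_lg_i|)$ for all $i,l$. So all three matrices have norm at most $2K|u||g|$.

In particular, the linear map $u\mapsto X(u)f$ has norm at most $\frac14$. We may therefore fix $u$ with $u=f+X(u)f$. It satisfies $|u|\le\frac43|f|$, so that $\|S\|,\|Y\|\le\frac13$. Multiplying the equation in \eqref{modal} by $I+X$ and using $(I+X)f=u$ gives
\[
G^{1/2}(I+S)G^{1/2}\ddot q+(I+Y)q=0 .
\]
This system has symmetric coefficients, so it conserves
\[
H=E_h+\tfrac12(G^{1/2}\dot q)\cdot S(G^{1/2}\dot q)+\tfrac12q\cdot Yq.
\]
As $|H-E_h|\le\frac13E_h$, we conclude that $\frac23E_h(t)\le H\le\frac43E_h(s)$.
\end{proof}

\section{Uniform Observability as $h\to0$}

\begin{theorem}\label{main}
Let $N\ge1$, $h=\frac1{N+1}$ and $B,C,P>0$, and assume
\[
\Big(\frac CP-\frac{h^2}{4}\Big)-\frac52\,\frac{B^2}{P}\ge0 .
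\]
Then every solution of \eqref{scheme}--\eqref{shear} satisfies
\[
\int_0^T\dot z_{N+1}(s)^2\,ds\ \ge\ (T-4)E_h(t)\qquad\text{for all }T>4\text{ and }t\ge0 .
\]
\end{theorem}

\begin{remark}
Since $E_h\ge0$, inequality \eqref{OAineq} follows for $T>6$. By Remark \ref{hyp}, Theorem \ref{main} thus contains \cite[Theorem 5.1]{OA}, with the same energy, sensor and condition on the material constants.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Let $L_h(t)=m(\dot z,\Lambda z)$. By \eqref{Lbound}, $|L_h|\le\|\dot z\|_m\|z\|_a\le E_h$. Taking $\zeta=\Lambda z$ in \eqref{weak} and applying Lemma \ref{mult},
\[
\dot L_h=m(\dot z,\Lambda\dot z)-a(z,\Lambda z)-r(z,\Lambda z)\le\tfrac12\dot z_{N+1}^2-E_h .
\]
By Lemma \ref{near}, $E^*:=\sup_{t\ge0}E_h(t)$ is finite and $E_h\ge\frac12E^*$ at all times. Integrating over $[0,T]$,
\[
\int_0^T\dot z_{N+1}^2\,ds\ \ge\ 2\int_0^TE_h\,ds-2E_h(0)-2E_h(T)\ \ge\ (T-4)E^*.\qedhere
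\]
\end{proof}

\section{Conclusions and Future Directions}

Under the large shear condition, the model \eqref{scheme}--\eqref{shear} is uniformly observable from the tip velocity in any time $T>4$. A pointwise bound on the shear replaces the term-by-term analysis of the coupling. The resulting multiplier estimate yields both the observability inequality and the control of the energy over all time.

We have not removed condition \eqref{large}, a question raised in \cite{OA}, and the time $4$ is not claimed to be optimal. The variant of the model that keeps \eqref{nodal} but drops \eqref{shear} lies outside both \cite[Theorem 5.1]{OA} and Theorem \ref{main}. For beams with more layers, where $B$, $C$ and $P$ are matrices, a natural first step would be a vector form of Lemma \ref{maxp}.

\end{document}
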